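# Normal-Space Probing: Sample-Efficient RL under Linear Bellman Completeness with Spurious Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Appending a single feature can destroy linear Bellman completeness, which is a standard reason for preferring assumptions such as linear $Q^\pi$ realizability. We show that learnability is much more stable than the assumption itself. Say that $d$ features have *defect* $m$ if Bellman backups preserve unknown affine subspaces of weights of codimension $m$. Defect $0$ is linear Bellman completeness, defect at most $d$ is linear $Q^*$ realizability, and each appended feature raises the defect by at most one. With a generative model, our algorithm finds an $\varepsilon$-optimal policy from $\widetilde O((30H)^{2m}d^5H^{10}/\varepsilon^2)$ samples, where $H$ is the horizon. Transitions may be stochastic and the number of actions is arbitrary. The bound is polynomial for every fixed $m$, and exponential dependence on $m$ is unavoidable.

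The proof shows that a hypothesis which fits the data can be inaccurate only if it nearly shares a normal direction with the hidden subspace. Probing the normals of wrong hypotheses therefore makes progress in a fixed $m$-dimensional space. We also give a polynomial-time algorithm for $m=1$, and an online algorithm whose running time is quasi-polynomial for every fixed $m$.

## 1 Introduction

Reinforcement learning (RL) with linear function approximation is well understood at two extremes. Under linear Bellman completeness, the backup of every linear function is linear. Polynomially many samples then suffice (Zanette et al., 2020), and so does polynomial time under a norm bound (Fan, 2026). If only $Q^*$ is linear, exponentially many samples are needed even with a generative model (Weisz et al., 2021).

Completeness is not monotone: a richer class has more backups to represent (Chen & Jiang, 2019). Ke et al. (2026) take this as their reason to study linear $Q^\pi$ realizability, noting that feature selection may be intractable. Their argument raises a quantitative question. *How much harder does RL become when $m$ spurious features are mixed into a complete representation?*

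To our knowledge, even $m=1$ had no bound better than exponential in $\min\{d,H\}$ without further assumptions. Value iteration fails because noise pushes the iterate off the complete subspace. The next regression is then misspecified, and errors can grow by a factor of $\sqrt d$ per step (Lattimore et al., 2020). Trying every subspace fails because there are exponentially many well-separated hyperplanes. Moreover, the backups of the enlarged class can span a space of unbounded dimension.

We show that the exponential cost is paid only for the spurious dimensions.

- **Sample complexity (Theorem 2).** With a generative model, $\widetilde O((30H)^{2m}d^5H^{10}/\varepsilon^2)$ samples suffice. The lower bound of Weisz et al. (2021) forces a factor $2^{\Omega(m)}$ when $H\ge m$, so the exponent is optimal up to a factor $\log H$.
- **Computation (Theorem 1).** For $m=1$, polynomial time suffices, given a generative model and linear optimization over the features.
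- **Online access (Theorem 3).** Without a simulator, time and samples are quasi-polynomial for every fixed $m$.

The spurious features may be arbitrary functions. Their directions are unknown and may change from step to step. Throughout, $\widetilde O$ hides factors polylogarithmic in $d,H,1/\varepsilon$ and $1/\delta$.

## 2 Related Work

**Linear Bellman Completeness.** Efficient algorithms were first found for special cases, including few actions (Golowich & Moitra, 2024) and deterministic dynamics (Wu et al., 2024; Mhammedi et al., 2026). Fan (2026) handles stochastic dynamics with any finite action set. These results require closure of the whole feature span, exactly or up to a small error. Outside the hidden subspace, our error can be of constant order.

**Realizability.** Linear $Q^\pi$ realizability is monotone and statistically tractable (Weisz et al., 2023), and Ke et al. (2026) give an efficient online algorithm for deterministic dynamics. It is not implied by completeness. For linear $Q^*$, Weisz et al. (2021) show that constant accuracy requires $\min\{e^{\Omega(d)},\Omega(2^H)\}$ queries to a generative model.

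**Unknown Representations.** Generic model selection has cost polynomial in the number of candidates (Lee et al., 2021). Chen et al. (2022) prove an exponential lower bound when a complete feature map must be found within a general class. Our candidates form a continuum, and we use the fact that they are large subspaces of one linear space.

| | Assumption | Access model | Samples | Time |
|---|---|---|---|---|
| Fan (2026) | $m=0$ | online | polynomial | polynomial |
| Ke et al. (2026) | linear $Q^\pi$, deterministic | online | polynomial | polynomial |
| Weisz et al. (2021) | any $m$ | generative | $d^{O(H)}\cdot$ poly | exponential |
| Theorem 1 | $m\le1$ | generative | polynomial | polynomial |
| Theorem 2 | any $m$ | generative | $(30H)^{2m}\cdot$ poly | not bounded |
| Theorem 3 | fixed $m$ | online | quasi-polynomial | quasi-polynomial |

*Table 1: Guarantees as a function of the defect.*

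## 3 Preliminaries

We consider an MDP with horizon $H$, layers of states $\mathcal S_1,\dots,\mathcal S_H$, actions $\mathcal A$, transition kernel $P$ and a random initial state. Rewards lie in $[0,1]$ and have mean $r$. The state and action sets are finite, but their sizes enter no bound. Write $\mathcal X_h=\mathcal S_h\times\mathcal A$, and fix $\varepsilon,\delta\in(0,1/2)$.

The learner knows a feature map $\phi$ with values in $\mathbb R^d$. For $x\in\mathcal X_h$, define
$$
(\mathcal T_h\theta)(x)=r(x)+\mathbb E_{s'\sim P(x)}\max_a\langle\phi(s',a),\theta\rangle,
\qquad
\|\theta\|_h=\max_{x\in\mathcal X_h}|\langle\phi(x),\theta\rangle|.
$$
At step $H+1$ the only weight is $0$, so $\mathcal T_H0=r$. The subscripts $1,2,\infty$ always denote $\ell_p$ norms. For all weights,
$$
|(\mathcal T_h\theta)(x)-(\mathcal T_h\theta')(x)|\le\|\theta-\theta'\|_{h+1}.\tag{1}
$$

**Assumption 1 (Defect at most $m$).** There are affine subspaces $W_1,\dots,W_H\subseteq\mathbb R^d$ of codimension at most $m$, and maps $T_h:W_{h+1}\to W_h$ with $W_{H+1}=\{0\}$, such that
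$$
\langle\phi(x),T_hw\rangle=(\mathcal T_hw)(x)\qquad\text{for all }w\in W_{h+1},\ x\in\mathcal X_h.
$$

The learner knows $m$ but not the subspaces. Let $U_h$ be the linear subspace parallel to $W_h$. The weights $\theta_h^*=T_h\cdots T_H0$ represent $Q^*$. Conversely, a linear $Q^*$ satisfies the assumption with $W_h=\{\theta_h^*\}$ and $m=d$. Appending $k$ features raises the defect by at most $k$, since we may use $W_h\times\{0\}$. Invertible linear maps of the features do not change it.

Defect one can be far from complete. Take $H=2$ and zero rewards. For each $t$ in a finite subset of $[0,1]$, let a first-step pair with feature $(1,0)$ lead to a state whose actions have features $(1,0)$ and $(0,t)$. The first coordinate is complete, but the backups $t\mapsto\max\{\theta_1,t\theta_2\}$ span all functions of $t$.

We use the standard consequence of the performance difference lemma: if $\|\theta_h-\theta_h^*\|_h\le\varepsilon/(2H)$ for all $h$, the greedy policy is $\varepsilon$-optimal from every state.

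**Generative Model.** In Sections 4 and 5, the learner can draw a reward and a next state at any pair. We assume that the features of each step span $\mathbb R^d$. Otherwise one projects onto their span, which increases neither the dimension nor the defect.

Choose a 2-approximate barycentric spanner $x_{h,1},\dots,x_{h,d}$ at each step. This takes $\widetilde O(d^2)$ linear optimizations over the features (Awerbuch & Kleinberg, 2008). In its coordinates, $\phi(x_{h,i})=e_i$ and $\|\phi(x)\|_\infty\le2$. Hence
$$
\|\theta\|_\infty\le\|\theta\|_h\le2\|\theta\|_1\le2d\|\theta\|_\infty.\tag{2}
$$
Let $\widehat{\mathcal T}_h$ be the empirical backup at a sampled pair. It also satisfies (1).

**Lemma 1.** *Let $\eta,\delta'\in(0,1/2)$. After $O(\eta^{-2}(d\log(1/\eta)+\log(1/\delta')))$ fresh queries at $x\in\mathcal X_h$, with probability at least $1-\delta'$,*
$$
|(\widehat{\mathcal T}_h\theta)(x)-(\mathcal T_h\theta)(x)|\le\eta(1+\|\theta\|_{h+1})\qquad\text{for all }\theta.\tag{3}
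$$

*Proof.* Hoeffding's inequality handles the reward. The transition term is positively homogeneous and 1-Lipschitz in $\theta$, and it is bounded by one on the unit ball. Apply Hoeffding's inequality at accuracy $\eta/2$ on an $\eta/4$-net of that ball, of size at most $(1+8/\eta)^d$. ∎

We call this *sampling $x$ at accuracy $\eta$*. Both generative algorithms have a deterministic bound $M$ on the number of sampled pairs and use $\delta'=\delta/M$. The event $\mathfrak E$ that (3) holds at every sampled pair then has probability at least $1-\delta$.

## 4 Warmup: One Spurious Feature in Polynomial Time

### 4.1 The Algorithm

When $m=1$, a noisy point will miss the hidden hyperplane, but a path can still cross it. We therefore run value iteration on short polygonal paths. Lengths at step $h$ are measured in $\|\cdot\|_h$. Set
$$
\beta=\frac{\varepsilon}{360d^2H^4},\qquad\zeta=\frac{\beta}{12dH},\qquad\Lambda=\frac{\varepsilon}{2H^2},
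$$
and sample all pairs at accuracy $\zeta/(3H)$.

**Algorithm 1 (Path Iteration).** Start with $\Gamma_{H+1}=\{0\}$. For $h=H,\dots,1$:

1. Let $\theta_0,\theta_1,\dots$ be the points of $\Gamma_{h+1}$ at arclengths $0,\zeta,2\zeta,\dots$.
2. Sample the spanner and set $y_j=\big((\widehat{\mathcal T}_h\theta_j)(x_{h,i})\big)_{i\le d}$.
3. For each unordered pair $\{j,j'\}$, sample a maximizer $x_{jj'}$ of $|\langle\phi(x),y_j-y_{j'}\rangle|$.
4. Discard $j$ if $|\langle\phi(x_{jj'}),y_j\rangle-(\widehat{\mathcal T}_h\theta_j)(x_{jj'})|>6d\zeta$ for some $j'$. Abort if nothing survives.
5. Split the indices into consecutive blocks of size $12dH$. Keep one survivor from each block that has one, and join their points $y_j$ in order. Call the first point $o$.
6. Prepend a walk from $o$ to each of $o\pm3dH\beta e_i$ and back. Dilate the resulting path about $o$ by $1+1/H$ to obtain $\Gamma_h$.

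Return the greedy policy for an arbitrary point of each $\Gamma_h$.

### 4.2 The Analysis

The pairwise tests make the surviving backups nearly non-expansive, so the path stays short.

**Lemma 2.** *Every $\Gamma_h$ has length at most $\Lambda$.*

The dilation enlarges the convex hull enough to absorb the regression error. A connected set meets every hyperplane that meets its convex hull, which gives the next lemma.

**Lemma 3.** *Under $\mathfrak E$, the algorithm does not abort, $\Gamma_h$ meets $W_h$, and every point of $\Gamma_h$ is within $(H-h+1)\Lambda$ of $\theta_h^*$.*

**Theorem 1.** *Under Assumption 1 with $m\le1$, Algorithm 1 returns, with probability at least $1-\delta$, a policy that is $\varepsilon$-optimal from every state. It uses $\widetilde O(\operatorname{poly}(d,H)/\varepsilon^2)$ samples, arithmetic operations and linear optimizations, each over the features of one state or one step.*

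Optimality follows from Lemma 3, since $H\Lambda=\varepsilon/(2H)$. By Lemma 2, each step handles $O(d^3H^3)$ points and samples $O(d^6H^6)$ pairs. Lemma 1 then gives the stated cost.

## 5 Polynomial Sample Complexity via Normal-Space Probing

A subspace of codimension two does not separate space, so larger defects need a different argument.

### 5.1 The Algorithm

Set
$$
\gamma=\frac1{8H},\qquad K=\frac{2d}{\gamma},\qquad\eta=\frac{\varepsilon}{3000dH^4},\qquad N=\left\lceil Hm(24H)^m\log_2(2d)\right\rceil.
$$

**Datasets.** At each step we keep a growing set $\mathcal D_h\subseteq\mathcal X_h$ of pairs sampled at accuracy $\eta$. It starts as the spanner. Define
$$
\Phi_h=\operatorname{conv}\{\pm\phi(x):x\in\mathcal X_h\},\qquad
\mathcal C_h=\operatorname{conv}\{\pm\phi(x):x\in\mathcal D_h\}.
$$
The spanner ensures that
$$
\mathcal C_h\subseteq\Phi_h\subseteq2d\,\mathcal C_h.\tag{4}
$$

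**Hypotheses.** A *hypothesis* consists of affine subspaces $W_h'$ of codimension at most $m$, with $W'_{H+1}=\{0\}$, and maps $T_h':W_{h+1}'\to W_h'$ satisfying
$$
\|T_h'w-T_h'v\|_h\le\|w-v\|_{h+1}.\tag{5}
$$
This condition needs no samples, because the norms are known. Write $U_h'$ for the linear subspace parallel to $W_h'$. The *chain* of the hypothesis is $\theta_h'=T_h'\cdots T_H'0$. The hypothesis is *consistent* if
$$
|\langle\phi(x),T_h'w\rangle-(\widehat{\mathcal T}_hw)(x)|\le\eta(1+\|w\|_{h+1})\tag{6}
$$
for all $h$, $x\in\mathcal D_h$ and $w\in W_{h+1}'$. Under $\mathfrak E$, the true family $(W_h,T_h)$ is consistent by (1) and (3).

**Probing the Normal Space.** Approximating all of $\Phi_h$ within a factor $1+1/H$ would stop errors from compounding, but it can take exponentially many pairs. We approximate only the section of $\Phi_h$ normal to the current hypothesis.

**Lemma 4.** *For every subspace $U'$ of codimension at most $m$, there is a set $E\subseteq\mathcal X_h$ of at most $(d+1)(33H)^m$ pairs with*
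$$
\Phi_h\cap(U')^\perp\subseteq(1+\gamma)\operatorname{conv}\{\pm\phi(x):x\in E\}.
$$

**Algorithm 2 (Normal-Space Probing).**

1. Sample the spanner of every step.
2. In each of $2N+1$ rounds:
   - Choose any consistent hypothesis and record its chain.
   - For every $h$, add the set from Lemma 4 for $U_h'$ to $\mathcal D_h$, and sample the new pairs.
3. Find a recorded chain within $\varepsilon/(3H)$ of at least $N+1$ recorded chains, in the metric $\max_h\|\cdot\|_h$. Return its greedy policy.

The algorithm aborts if a required choice does not exist.

### 5.2 The Analysis

Fix a round and its hypothesis. Both $T_h$ and $T_h'$ are non-expansive on their own subspaces, so errors can grow only when we cross from one subspace to the other. We measure error in a norm that charges extra for crossing:
$$
\rho_h(e)=\min_{u\in U_h,\ u'\in U_h'}\big\{\|u\|_h+\|u'\|_h+K\|e-u-u'\|_h\big\}.
$$
It satisfies $\rho_h(e)\ge\|e\|_h$, with equality on $U_h\cup U_h'$. Its dual description involves only directions that are nearly normal to *both* subspaces.

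**Lemma 5.** *We have $\rho_h(e)=K\max_{z\in\mathcal Z_h}\langle z,e\rangle$, where*
$$
\mathcal Z_h=\Phi_h\cap\big(U_h^\perp+\Phi_h/K\big)\cap\big((U_h')^\perp+\Phi_h/K\big).
$$

Call the round *good* if $\mathcal Z_h\subseteq(1+1/H)\mathcal C_h$ for all $h$, using the datasets at the start of the round. Otherwise call it *bad*. The learner cannot tell which rounds are good.

**Lemma 6.** *Under $\mathfrak E$, the chain of a good round satisfies $\|\theta_h'-\theta_h^*\|_h\le\varepsilon/(6H)$ for all $h$.*

In a bad round, some poorly covered direction is nearly normal to both subspaces. The probe covers it because it is nearly normal to the hypothesis. Because it is also nearly normal to the truth, this enlarges $\mathcal C_h\cap U_h^\perp$, a body in a fixed space of dimension at most $m$.

**Lemma 7.** *There are at most $N$ bad rounds.*

**Theorem 2.** *Under Assumption 1, Algorithm 2 returns, with probability at least $1-\delta$, a policy that is $\varepsilon$-optimal from every state. The number of queries is*
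$$
\widetilde O\!\left((30H)^{2m}\,\frac{d^5H^{10}}{\varepsilon^2}\right).
$$

*Proof.* Work under $\mathfrak E$. At least $N+1$ rounds are good, so by Lemma 6 every good chain qualifies in the last step. Any qualifying chain is within $\varepsilon/(3H)$ of a good one, and hence within $\varepsilon/(2H)$ of $\theta^*$.

The number of sampled pairs is at most
$$
M=Hd+(2N+1)H(d+1)(33H)^m=\widetilde O\big(d^2H^2(30H)^{2m}\big),
$$
where we used $m\le d$. Since $\log M=\widetilde O(d)$, each pair takes $\widetilde O(d/\eta^2)=\widetilde O(d^3H^8/\varepsilon^2)$ queries. ∎

**Dependence on the Defect.** The instances of Weisz et al. (2021) in dimension $m$ have defect at most $m$. Thus $2^{\Omega(m)}$ queries are necessary when $H\ge m$.

**Time Complexity.** We do not know how to find a consistent hypothesis efficiently. Theorem 2 is a statistical guarantee.

## 6 Extension to the Online Setting

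The learner now only runs episodes from the initial distribution and computes $\arg\max_a\langle\phi(s,a),v\rangle$ at visited states. We return to the original coordinates. We impose a norm bound of the kind used by Golowich & Moitra (2024) and Fan (2026), restricted to the hidden subspaces.

**Assumption 2 (Boundedness).** All features have $\|\phi(x)\|_2\le1$. For a known $B\ge1$, the function represented by any $w\in W_h$ has a representative in $W_h$ of Euclidean norm at most $B\max\{1,\|w\|_h\}$.

### 6.1 The Algorithm

We halve the horizon recursively, in the manner of Savitch (1970). Composing two solvers squares their error amplification. To undo this, we fit the objective on a barycentric spanner of expected features, the policy cover used by Mhammedi et al. (2023). We then enumerate sparse corrections, one of which brings the fit very close to the hidden subspace.

**Prefixes.** A *prefix* $\pi$ of length $k$ is a sequence of $k$ weights, followed greedily with fixed tie-breaking. Let $\Pi(\nu,k)$ be the prefixes of length $k$ that extend $\nu$. For $b\in\{0,1\}$, define
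$$
z(\pi)=\mathbb E^\pi\phi(s_k,a_k),\qquad R(\pi)=\mathbb E^\pi\sum_{h<k}r_h,\qquad J_{b,\theta}(\pi)=bR(\pi)+\langle z(\pi),\theta\rangle.
$$
Write $W_k^1=W_k$ and $W_k^0=U_k$. To *measure* $\pi$ is to form empirical means $\hat z,\hat R$ from fresh episodes. Appendix C gives the batch size.

**Spanner and Net.** For an invertible matrix $Z$, call $z$ *covered* if $\|Z^{-1}z\|_\infty\le2$. To *swap in* an uncovered $z$, replace a column $i$ with $|(Z^{-1}z)_i|>2$ by $z$, and replace its label $y_i$.

In this section, $C=28d$ and $\gamma=1/(3(C+1)^2)$. Let $\mathcal N$ consist of the vectors in the unit $\ell_1$ ball that have at most $m+1$ nonzero entries, all integer multiples of $\gamma/d$.

**Algorithm 3: $\operatorname{Solve}(\nu,k,b,F,\eta,L)$.** Here $F$ is a procedure that scores prefixes in $\Pi(\nu,k)$. Set
$$
\sigma=2d\eta,\qquad\eta'=\frac{\sigma}{(C+1)^2},\qquad L'=9d^2L,\qquad Z=\frac\eta LI,\qquad y=0.
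$$
Repeat the following pass.

1. If some $(\eta/L)e_j$ is uncovered, swap it in with label $0$ and start a new pass.
2. For every $c\in\mathcal N$, run $\operatorname{Try}(0,\sigma Z^{-\top}c)$ and set $\pi_c=\operatorname{Try}(b,Z^{-\top}(y+\sigma c))$.
3. If the procedure $G$ of one of these calls measured a prefix $\pi$ with uncovered $\hat z$, swap in one such $\hat z$ with label $F(\pi)-b\hat R$.
4. Otherwise evaluate $F$ on every $\pi_c$ and return one with the highest score.

**Subroutine $\operatorname{Try}(b',v)$.** Let $G(\pi)$ measure $\pi$ and return $b'\hat R+\langle\hat z,v\rangle$. If $k=|\nu|+1$, set $\pi=(\nu,v)$. Otherwise let $g=\lceil(|\nu|+k)/2\rceil$, define the procedure $\operatorname{Fin}(\pi')=\operatorname{Solve}(\pi',k,b',G,\eta',L')$, and set
$$
\pi=\operatorname{Fin}\big(\operatorname{Solve}(\nu,g,b',G\circ\operatorname{Fin},(C+1)\eta',2BL')\big).
$$
In both cases, evaluate $G(\pi)$ and return $\pi$.

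The root call is $\operatorname{Solve}(\varnothing,H,1,F,\varepsilon/C,BH)$, where $F$ measures the total return.

### 6.2 The Analysis

The optimal value of the second half is a linear objective for the first half.

**Lemma 8.** *Let $1\le g<k$ and $\theta\in W_k^b$. There is $\theta'\in W_g^b$ with $\|\theta'\|_2\le B(\|\theta\|_2+H)$ such that $\max_{\Pi(\pi,k)}J_{b,\theta}=J_{b,\theta'}(\pi)$ for every prefix $\pi$ of length $g$.*

The recursion has bounded cost even when its objective is far from the hidden subspace. Put
$$
\ell=\lceil\log_2H\rceil,\qquad\kappa=\frac{CBH}{\varepsilon}\big(9Bd(C+1)^2\big)^{\ell+1},\qquad n=\lceil d\log_2\kappa\rceil+|\mathcal N|+2.
$$

**Lemma 9.** *Every call has $L'/\eta'\le\kappa$, and at most $n^{3\ell+3}$ measurements are made in total.*

Call a measurement *accurate* if its feature estimate has Euclidean error at most $\xi=1/(6\kappa)$ and its reward estimate has error at most $H\xi$. Call an execution of Solve *valid for $\theta$* if $\theta\in W_k^b$, $\|\theta\|_2\le L$, and every answer it receives from $F$ is within $\eta$ of $J_{b,\theta}$.

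**Lemma 10.** *If all measurements are accurate, an execution valid for $\theta$ returns a $C\eta$-optimal prefix for $J_{b,\theta}$ over $\Pi(\nu,k)$.*

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 3 returns, with probability at least $1-\delta$, a policy whose expected return is within $\varepsilon$ of optimal. The number of episodes, arithmetic operations and action maximizations is at most*
$$
\big((2d)^{m+1}B\log(2H/\varepsilon)\big)^{O(\log 2H)}\cdot\frac{\log(1/\delta)}{\varepsilon^2}.
$$

## 7 Discussions and Open Problems

**Computation and Online Access.** We obtain polynomial time only for $m\le1$, and polynomial sample complexity only with a generative model. Both restrictions remain open. Algorithm 2 relies on (4), which an online learner cannot ensure in directions that are rarely reached. At $m=0$, Theorem 3 is weaker than the result of Fan (2026); its content is the case $m\ge1$.

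**The Base of the Exponent.** The overhead of defect $m$ lies between $2^{\Omega(m)}$ and $(30H)^{2m}$. The horizon enters because we approximate an $m$-dimensional convex body within a factor $1+O(1/H)$. We do not know whether $2^{O(m)}\operatorname{poly}(d,H,1/\varepsilon)$ samples suffice.

## A Missing Proofs in Section 4

**Proof of Lemma 2.** Suppose $j$ and $j'$ survive. Evaluating at $x_{jj'}$ and applying (1) to the empirical backup gives
$$
\|y_j-y_{j'}\|_h\le\|\theta_j-\theta_{j'}\|_{h+1}+12d\zeta\le|j-j'|\zeta+12d\zeta.\tag{7}
$$
Let $\Lambda_h$ be the length of $\Gamma_h$. The path in Step 5 has at most $\Lambda_{h+1}/\beta$ edges. By (7), its length is at most
$$
\Lambda_{h+1}+12d\zeta\,\Lambda_{h+1}/\beta=(1+1/H)\Lambda_{h+1}.
$$
Step 6 traverses $2d$ segments twice, and each has length at most $6dH\beta$ by (2). Therefore
$$
\Lambda_h\le(1+1/H)^2(\Lambda_{h+1}+24d^2H\beta).
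$$
Since $\Lambda_{H+1}=0$, we get $\Lambda_h\le24e^2d^2H^2\beta\le180d^2H^2\beta=\Lambda$. ∎

**Proof of Lemma 3.** The claim holds at $H+1$. Suppose it holds at $h+1$. Choose $w\in\Gamma_{h+1}\cap W_{h+1}$ and an index $j$ with $\|\theta_j-w\|_{h+1}\le\zeta$.

The induction hypothesis gives $1+\|\theta_j\|_{h+1}\le3H$. By (1) and (3), at every sampled $x$,
$$
|(\widehat{\mathcal T}_h\theta_j)(x)-\langle\phi(x),T_hw\rangle|\le2\zeta.
$$
Applying this at the spanner and using (2) gives $\|y_j-T_hw\|_h\le4d\zeta$. The discrepancy in Step 4 is thus at most $4d\zeta+2\zeta\le6d\zeta$, so $j$ survives.

Let $j'$ be the survivor kept from its block. By (7),
$$
\|y_{j'}-T_hw\|_h\le\beta+16d\zeta\le3\beta,
$$
and hence $\|y_{j'}-T_hw\|_1\le3d\beta$.

Let $S$ be the convex hull of the path just before dilation. Then
$$
\operatorname{conv}\Gamma_h=o+(1+1/H)(S-o)=S+(S-o)/H.
$$
We have $y_{j'}\in S$, and $(S-o)/H$ contains the $\ell_1$ ball of radius $3d\beta$. Hence $T_hw\in W_h\cap\operatorname{conv}\Gamma_h$.

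The set $W_h$ is the zero set of one affine function. This function cannot have a constant strict sign on $\Gamma_h$, since it vanishes at a point of the convex hull. As $\Gamma_h$ is connected, it meets $W_h$.

Finally, $\operatorname{conv}\Gamma_h$ has diameter at most $\Lambda$, and (1) gives $\|T_hw-\theta_h^*\|_h\le(H-h)\Lambda$. The distance bound follows. ∎

## B Missing Proofs in Section 5

**Proof of Lemma 4.** The set $S=\Phi_h\cap(U')^\perp$ is the unit ball of a normed space of dimension at most $m$. It has a $\gamma/2$-net $Y\subseteq S$ of size at most $(1+4/\gamma)^m\le(33H)^m$.

Comparing support functions in $S\subseteq\operatorname{conv}Y+(\gamma/2)S$ gives $(1-\gamma/2)S\subseteq\operatorname{conv}Y$. Thus $S\subseteq(1+\gamma)\operatorname{conv}Y$. By Carathéodory's theorem, each point of $Y$ is a convex combination of at most $d+1$ signed features. Let $E$ collect the corresponding pairs. ∎

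**Proof of Lemma 5.** The support function of $\Phi_h+U_h^\perp$ equals $\|\cdot\|_h$ on $U_h$ and is infinite elsewhere. The same holds for $U_h'$. The support function of $K\Phi_h$ is $K\|\cdot\|_h$.

These three sets are polyhedra containing $0$, and their intersection is $K\mathcal Z_h$. By linear programming duality, its support function is the infimal convolution of their support functions. That convolution is $\rho_h$. ∎

**Proof of Lemma 6.** Let $\Delta_h=\rho_h(\theta_h^*-\theta_h')$, with $\Delta_{H+1}=0$. Take a minimizing decomposition
$$
\theta_{h+1}^*-\theta_{h+1}'=u+u'+g,\qquad\Delta_{h+1}=\|u\|_{h+1}+\|u'\|_{h+1}+K\|g\|_{h+1}.
$$
Set $a=\theta_{h+1}^*-u\in W_{h+1}$ and $a'=\theta_{h+1}'+u'\in W_{h+1}'$. Then $a-a'=g$, and
$$
\theta_h^*-\theta_h'=(T_h\theta_{h+1}^*-T_ha)+(T_ha-T_h'a')+(T_h'a'-T_h'\theta_{h+1}').
$$
The first term lies in $U_h$, so its $\rho_h$-norm is at most $\|u\|_{h+1}$ by (1). The third lies in $U_h'$, so its $\rho_h$-norm is at most $\|u'\|_{h+1}$ by (5).

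For the middle term, note that $a'=\theta_{h+1}^*-u-g$ and $\|\theta_{h+1}^*\|_{h+1}\le H-1$. Hence $1+\|a'\|_{h+1}\le H+\Delta_{h+1}$. For every $x\in\mathcal D_h$, combining (1), (3) and (6) gives
$$
|\langle\phi(x),T_ha-T_h'a'\rangle|\le\|g\|_{h+1}+2\eta(H+\Delta_{h+1}).
$$
This bound extends to all of $\mathcal C_h$. Since the round is good, Lemma 5 yields
$$
\rho_h(T_ha-T_h'a')\le K(1+1/H)\big(\|g\|_{h+1}+2\eta(H+\Delta_{h+1})\big).
$$
Adding the three terms and using $4K\eta\le1/H$, we obtain
$$
\Delta_h\le(1+2/H)\Delta_{h+1}+4KH\eta.
$$
With $K=16dH$, it follows that
$$
\|\theta_h^*-\theta_h'\|_h\le\Delta_h\le4e^2KH^2\eta\le480dH^3\eta\le\frac{\varepsilon}{6H}.\qquad∎
$$

**Proof of Lemma 7.** In a bad round, choose $h$ and $z\in\mathcal Z_h\setminus(1+8\gamma)\mathcal C_h$. Let $\mathcal C_h^+$ be the hull after the round. Write
$$
z=y+q=y'+q',\qquad y\in U_h^\perp,\quad y'\in(U_h')^\perp,\quad q,q'\in\Phi_h/K.
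$$
By (4), $q,q'\in\gamma\mathcal C_h$. In particular, $y\notin(1+7\gamma)\mathcal C_h$.

We also have $y'=z-q'\in(1+\gamma)\Phi_h$. The probe therefore gives $y'\in(1+\gamma)^2\mathcal C_h^+$, and
$$
y=y'+q'-q\in\big((1+\gamma)^2+2\gamma\big)\mathcal C_h^+\subseteq(1+5\gamma)\mathcal C_h^+.
$$
Let $S=\mathcal C_h\cap U_h^\perp$, $S^+=\mathcal C_h^+\cap U_h^\perp$ and $p=y/(1+5\gamma)$. Since $(1+\gamma)(1+5\gamma)\le1+7\gamma$,
$$
p\in S^+\setminus(1+\gamma)S.
$$
In particular, $U_h^\perp\ne\{0\}$.

Put $\lambda=\gamma/3=1/(24H)$. By convexity, $S^+$ contains $(1-\lambda)p+\lambda S$. In the norm with unit ball $S$, every point of this set has norm greater than $(1-\lambda)(1+\gamma)-\lambda\ge1$. The set is therefore disjoint from $S$. Measuring volume in $U_h^\perp$,
$$
\operatorname{vol}(S^+)\ge(1+\lambda^m)\operatorname{vol}(S).
$$
These sections never shrink. By (4), the volume of each grows by a factor of at most $(2d)^m$ over the whole run. Since $\log_2(1+t)\ge t$ on $[0,1]$, each $h$ accounts for at most $m(24H)^m\log_2(2d)$ bad rounds. Summing over $h$ proves the lemma. ∎

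## C Missing Proofs in Section 6

**Proof of Lemma 8.** For $g\le h\le k$, let $f_h^b(\theta)$ be the optimal action-value function at step $h$ with rewards $br$ before step $k$ and terminal payoff $\langle\phi,\theta\rangle$.

For $b=1$, it is represented by $T_h\cdots T_{k-1}\theta\in W_h$ and is bounded by $\|\theta\|_2+H$. Assumption 2 gives a representative of the required norm.

For $b=0$, fix $w\in W_k$. Choose such a representative $w_t\in W_h$ of $f_h^1(w+t\theta)$. As $t\to\infty$, we have $f_h^1(w+t\theta)/t\to f_h^0(\theta)$ and $\|w_t/t\|_2\le B\|\theta\|_2+o(1)$. Any limit point of $w_t/t$ lies in $U_h$ and represents $f_h^0(\theta)$.

In both cases all these optimal functions are linear, so a sequence of greedy weights gives an optimal continuation. Take $\theta'$ to be the representative at step $g$. ∎

**Proof of Lemma 9.** The recursion has depth at most $\ell$. Along it, $L$ increases and $\eta$ decreases, so $L\ge H\ge\eta$ in every call. Passing to a child, or to $L'/\eta'$, multiplies $L/\eta$ by at most $9Bd(C+1)^2$. Thus $L/\eta\le L'/\eta'\le\kappa$.

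Each swap at least doubles $|\det Z|$. The determinant starts at $(\eta/L)^d$ and never exceeds one in absolute value, because all columns have Euclidean norm at most one. There are therefore at most $D=\lceil d\log_2\kappa\rceil$ swaps. Consequently, a call invokes $F$ at most $n-2$ times and Try at most $2(D+1)|\mathcal N|\le n^2/2$ times.

Let $M_j$ bound the measurements in a call with $k-|\nu|\le2^j$, excluding those made inside its own $F$. Each Try starts at most $n$ recursive calls and invokes its $G$ at most $(n-1)^2$ times. Hence
$$
M_0\le n^2,\qquad M_j\le\tfrac12n^2(nM_{j-1}+n^2).
$$
By induction, $M_j\le n^{3j+2}$. The root's $F$ adds at most $n$ measurements. ∎

**Proof of Lemma 10.** We induct on $k-|\nu|$. The argument is deterministic and concerns the last pass, in which all vectors tested in Steps 1 and 3 are covered. By Lemma 9,
$$
(H+L')\xi\le\eta'/3=\gamma\sigma\le\eta.
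$$
Every label is within $2\eta$ of the inner product of its column with $\theta$. Also, coverage of the vectors $(\eta/L)e_j$ bounds every entry of $Z^{-1}$ by $2L/\eta$. Therefore
$$
\|y-Z^\top\theta\|_1\le\sigma,\qquad\|\sigma Z^{-\top}c\|_2\le4d^{3/2}L\|c\|_1\quad\text{for all }c.\tag{8}
$$
We first treat $k>|\nu|+1$ and return to the base case at the end.

*Step 1: nearby objectives are solved.* Consider a call $\operatorname{Try}(b',v)$ in the last pass. Suppose that $w\in W_k^{b'}$ satisfies $\|w\|_2\le L'$ and $\|Z^\top(v-w)\|_1\le\gamma\sigma$. Since its measured features are covered, every answer of $G$ obeys
$$
|G(\pi)-J_{b',w}(\pi)|\le(H+L')\xi+2\gamma\sigma\le\eta'.\tag{9}
$$
Every call to Fin is thus valid for $w$, and loses at most $C\eta'$ by induction.

By Lemma 8, the answers of $G\circ\operatorname{Fin}$ are within $(C+1)\eta'$ of $J_{b',w'}$ for some $w'\in W_g^{b'}$ with $\|w'\|_2\le2BL'$. The call on the first half is therefore valid too. In total, Try loses at most
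$$
C(C+1)\eta'+C\eta'=\sigma-\eta'\tag{10}
$$
on the objective $J_{b',w}$.

*Step 2: sparse vertices.* Let $V=Z^\top U_k$, and let $\mathbb B$ be the unit $\ell_1$ ball. For any $c^0$, every vertex $c$ of $(c^0+V)\cap\mathbb B$ has at most $m+1$ nonzero entries. Otherwise some nonzero $e\in V$ is supported on the support of $c$ and is orthogonal to $\operatorname{sign}(c)$. Small moves along $\pm e$ would then stay in the polytope.

Rounding the entries of such a vertex toward zero gives a point of $\mathcal N$ within $\ell_1$ distance $\gamma$.

*Step 3: coverage of the hidden subspace.* Let $c$ be a vertex of $V\cap\mathbb B$ and put $w=\sigma Z^{-\top}c\in U_k$. By (8) and Step 2, Step 1 applies to the zero-reward call for the rounding of $c$. Its output has $G(\pi)\le2\sigma$ by coverage. Now (9) and (10) give $\max_{\Pi(\nu,k)}J_{0,w}\le3\sigma$. By convexity and symmetry,
$$
|\langle z(\pi),u\rangle|\le3\|Z^\top u\|_1\qquad\text{for all }u\in U_k,\ \pi\in\Pi(\nu,k).\tag{11}
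$$

*Step 4: optimization.* Put $c^0=(Z^\top\theta-y)/\sigma$, which lies in $\mathbb B$ by (8). Choose a vertex $c$ of $(c^0+V)\cap\mathbb B$ and set $w=Z^{-\top}(y+\sigma c)$. Then
$$
w-\theta\in U_k,\qquad\|Z^\top(w-\theta)\|_1\le2\sigma,\qquad\|w\|_2\le L+8d^{3/2}L\le L'.
$$
By Step 1, the candidate for the rounding of $c$ is $\sigma$-optimal for $J_{b,w}$. By (11), $J_{b,w}$ and $J_{b,\theta}$ differ by at most $6\sigma$ on $\Pi(\nu,k)$. The candidate is thus $13\sigma$-optimal for $J_{b,\theta}$. Selection by $F$ loses at most $2\eta$ more, and $13\sigma+2\eta\le C\eta$.

*Base case.* If $k=|\nu|+1$, Try maximizes $J_{b',v}$ exactly for every $v\in\mathbb R^d$. Repeat Steps 3 and 4 with $U_k$ replaced by $\mathbb R^d$. All vertices are now $\pm e_i\in\mathcal N$, so no rounding occurs and $w=v$. The bounds (9) and (10) then hold without induction, and the conclusion is the same. ∎

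**Proof of Theorem 3.** Use $O(d\xi^{-2}\log(dn^{3\ell+3}/\delta))$ episodes per measurement. By coordinatewise Hoeffding bounds and Lemma 9, all measurements are accurate with probability at least $1-\delta$.

The expected total return is $J_{1,\theta}$ for a representative $\theta\in W_H$ of the last reward with $\|\theta\|_2\le B$. Since $H\xi\le\varepsilon/C$, the root call is valid. Because $Q^*$ is linear, some prefix of length $H$ is an optimal policy. Lemma 10 therefore gives $\varepsilon$-optimality.

Finally, $|\mathcal N|\le(1+2d^2/\gamma)^{m+1}=(2d)^{O(m+1)}$ and $\kappa=(2dB)^{O(\log 2H)}/\varepsilon$. Multiplying the batch size by $n^{3\ell+3}$ gives the stated number of episodes. The remaining work is polynomial in $d$ and $H$ per episode or swap, which the bound absorbs. ∎
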